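# Superposition Coding Is Optimal for Two Receivers among Memoryless Ensembles with Boundedly Many Distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random code ensemble is memoryless if the columns of its codebook are i.i.d., with an arbitrary law that may depend on the blocklength $n$. This paper considers all memoryless ensembles in which the expected Hamming distance between two codewords takes a bounded number of values. They include Cover's and Bergmans's ensembles. They also include every scheme built from a fixed number of i.i.d. codebooks or random linear codebooks over a fixed field, with any fixed precoding of the messages. For every two-receiver discrete memoryless broadcast channel with private messages, we show that these ensembles achieve exactly the Cover–van der Meulen region under maximum likelihood decoding. Cover's scheme with three layers is therefore optimal in the class. For the two-user interference channel, the class achieves exactly the Han–Kobayashi region, even with dependent codebooks. The restriction on distances cannot be dropped: on some broadcast channels, a memoryless ensemble with at most $n$ distances exceeds even Marton's inner bound.

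## I. Introduction

Superposition coding originated in Cover's work on the broadcast channel [1], and Bergmans [2] gave it a second form. Cover [3] and van der Meulen [4] later combined one common layer with two private layers, and Hajek and Pursley [5] refined the resulting rate region. The counterpart for the interference channel is the Han–Kobayashi scheme [6], [7].

Wang, Şaşoğlu, Bandemer, and Kim [8] showed that the two forms are not equivalent under optimal decoding. Cover's *homogeneous* codes, whose clouds share one shape, can outperform Bergmans's *heterogeneous* codes, whose clouds are drawn independently. They attributed the gain to the greater structure of the interference.

One may then ask whether some other structure does better still. One could add layers, index them by arbitrary functions of the messages, or tie them together algebraically. With three receivers, algebraic structure is known to help [9]. With two receivers, the converses known to us treat one construction at a time. Bandemer, El Gamal, and Kim [10] found the maximum likelihood rate region of i.i.d. superposition ensembles, and showed that optimal decoding does not enlarge the Han–Kobayashi region. Nair, Kim, and El Gamal [11] simplified the two-layer broadcast region. Sen, Lim, and Kim [12] analyzed random nested coset codes. These arguments begin with the layers that the designer put into the code.

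We prove a converse that assumes no layers. It requires only that the codebook have i.i.d. columns and a bounded number of expected distances. The second condition holds whenever pairs of codewords fall into boundedly many statistical types, as they do in the usual analysis with a finite list of error events. Under these two conditions, we construct the layers from the receivers' posterior distributions. Each receiver learns a cloud, and the two clouds turn out to be conditionally independent given a common part. As a result, three homogeneous layers achieve every rate pair that any such ensemble achieves.

Section II defines the ensembles. Section III gives the broadcast theorem and an example showing that the distance condition is needed. Section IV treats the interference channel, and Section V discusses the scope of the results. The two main lemmas are proved in the Appendix.

The notation is that of [13]. Channel alphabets are finite, and logarithms are to base 2.

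## II. Rate Regions for the Two-Receiver BC

Consider a broadcast channel $p(y_1,y_2|x)$. The message pair $M=(M_1,M_2)$ is uniform on $\mathcal M=[1:2^{nR_1}]\times[1:2^{nR_2}]$, and receiver $k$ wants $M_k$.

### A. Memoryless Ensembles

*Codebook generation:* For each $n$, fix any pmf $\mu_n$ on the functions $f:\mathcal M\to\mathcal X$, which we call *columns*. Draw $\mathcal C=(F_1,\dots,F_n)$ i.i.d. from $\mu_n$.

*Encoding:* Send $F_i(M)$ at time $i$.

*Decoding:* Receiver $k$ knows $\mathcal C$ and forms the maximum likelihood estimate of $M_k$. The ensemble achieves $(R_1,R_2)$ if the error probability, averaged over $\mathcal C$, tends to zero.

The normalized expected distance between two codewords is
$$d_n(m,m')=\mathsf P\{F_1(m)\ne F_1(m')\}.$$
The ensemble has *bounded spectrum* if the number of values of $d_n$ is bounded uniformly in $n$. Let $\mathscr R_{\rm bs}$ be the closure of the set of rate pairs achieved by such ensembles.

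For example, fix $L$ and let a column be
$$F(m)=x\big(U_1(a_1(m)),\dots,U_L(a_L(m))\big). \tag{1}$$
The function $x$ and the index maps $a_l$ are arbitrary, deterministic, and allowed to depend on $n$.

- Suppose that the symbols $U_l(a)$ are independent, with laws that depend only on $l$. Then $d_n(m,m')$ depends only on the set $\{l:a_l(m)=a_l(m')\}$. Cover's ensemble uses the indices $m_1$ and $m_2$, and Bergmans's uses $m_1$ and $(m_1,m_2)$. A constant index gives coded time sharing.
- Suppose that $U_l(a)=\langle G,a\rangle+D_l$ over a fixed finite field, with a shared uniform vector $G$ and independent dithers $D_l$. Then $d_n(m,m')$ depends only on the linear relations among the $2L$ index vectors.

Both families, and combinations of them, have bounded spectrum.

### B. Three-Layer Homogeneous Superposition Coding ($WUV$ Scheme)

Let $\mathscr R_{WUV}$ be the closure of the set of rate pairs such that
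$$
\begin{aligned}
R_1&\le I(W,U;Y_1),\\
R_2&\le I(W,V;Y_2),\\
R_1+R_2&\le I(U;Y_1|W)+I(W,V;Y_2),\\
R_1+R_2&\le I(W,U;Y_1)+I(V;Y_2|W)
\end{aligned}\tag{2}
$$
for some finite pmf $p(w)p(u|w)p(v|w)p(x|u,v,w)$. This is the Cover–van der Meulen region for private messages, with rate splitting [3]–[5]. We check that homogeneous codes achieve it.

*Codebook generation:* By continuity, assume that the pmf is rational. Write $U=u(W,A)$, $V=v(W,B)$, and $X=x(U,V,W,D_0)$, with $A,B,D_0$ independent and uniform on some $\mathbb Z_q$. Put $A=U'+D_1$ and $B=V'+D_2$, with all four summands independent and uniform, and let $W'=(W,D_0,D_1,D_2)$. Split $m_k$ into $(m_{k0},m_{kk})$. Draw three independent i.i.d. codebooks $w'^n(m_{10},m_{20})$, $u'^n(m_{11})$, and $v'^n(m_{22})$.

*Encoding:* Combine the three codewords symbol by symbol using the maps above.

*Decoding:* Receiver 1 decodes $(w'^n,u'^n)$ as in a multiple access channel. Since $U'$ is independent of $Y_1$, the constraint on the common rate alone is redundant. It suffices that
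$$R_{11}<I(U;Y_1|W),\qquad R_{10}+R_{20}+R_{11}<I(W,U;Y_1).$$
Receiver 2 is symmetric. Choosing $R_{11}=\min\{R_1,I(U;Y_1|W)\}$ and $R_{22}=\min\{R_2,I(V;Y_2|W)\}$, and reducing all rates slightly, gives (2).

This ensemble has the form (1), so $\mathscr R_{WUV}\subseteq\mathscr R_{\rm bs}$.

## III. Main Result

**Theorem 1.** For every two-receiver discrete memoryless broadcast channel,
$$\mathscr R_{\rm bs}=\mathscr R_{WUV}.$$
Moreover, for every $c<4/3$ there is a channel on which a memoryless ensemble with at most $n$ distances achieves more than $c$ times the largest sum rate in Marton's inner bound, which contains $\mathscr R_{WUV}$.

Fix an ensemble with bounded spectrum. After passing to a subsequence, we may assume that
$$\text{all values of } d_n \text{ are within } o(1) \text{ of one fixed finite set.}\tag{3}$$
We take further subsequences as needed.

Let $F\sim\mu_n$ be a fresh column, let $X=F(M)$, and let $(Y_1,Y_2)$ be the output of a fresh channel use with input $X$. A *side information* is a finite random variable $S$, depending on $n$, that is jointly distributed with $M$. The message and all side informations are jointly independent of $F$. Write
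$$\pi_S=\mathsf P\{X=\cdot\mid S,F\}.$$

Every side information $\Gamma$ satisfies
$$H(Y_k^n|\mathcal C)\le I(M;\Gamma)+nH(Y_k|\Gamma,F).\tag{4}$$
To see this, generate $\Gamma$ from $M$ independently of the codebook and the channel noise. Then $I(\Gamma;Y_k^n|\mathcal C)\le I(M;\Gamma)$, and the remaining entropy is subadditive.

The first lemma gives a matching lower bound for a receiver that knows its own message.

**Lemma 1.** Under (3), for $k=1,2$ there is a side information $S_k$ that includes $M_k$ and satisfies
$$H(Y_k^n|M_k,\mathcal C)\ge I(M;S_k|M_k)+nH(Y_k|S_k,F)-o(n).$$

The second lemma extracts a common part from two side informations.

**Lemma 2.** Assume (3). Let $S\to M\to T$ be side informations, and let $U$ be a function of $(S,F)$ with values in a fixed finite set. Then there are side informations $P$ and $\Gamma$ such that, with $\Omega=\mathsf P\{U=\cdot\mid T,P,F\}$:

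(a) $I(M;\Gamma|S)=o(n)$ and $I(M;\Gamma|T)=o(n)$;

(b) $\mathsf E\big[(1\{X=x\}-\pi_\Gamma(x))\,\varphi(\Omega)\big]\to0$ for every $x$ and every continuous $\varphi$.

Part (b) is used as follows. In any weak limit of the law of $(X,\Omega,\pi_\Gamma)$, we have $\mathsf P\{X=\cdot|\Omega\}=\mathsf E[\pi_\Gamma|\Omega]$. Hence every continuous concave function $\Phi$ of the input pmf satisfies
$$\lim \mathsf E\,\Phi(\pi_\Gamma)\le \mathsf E\,\Phi\big(\mathsf P\{X=\cdot|\Omega\}\big),\tag{5}$$
where the right side is evaluated under the limit law.

*Proof of Theorem 1.* Suppose that the ensemble achieves $(R_1,R_2)$. Take $S_1$ and $S_2$ from Lemma 1, conditionally independent given $M$. Fano's inequality, (4), and Lemma 1 give, for every side information $\Gamma$,
$$R_k\le \frac{I(M;\Gamma)-I(M;S_k|M_k)}{n}+H(Y_k|\Gamma,F)-H(Y_k|S_k,F)+o(1).\tag{6}$$

Fix $\epsilon>0$. Partition the simplex of input pmfs into finitely many convex cells on which both output entropies vary by at most $\epsilon$. Let $U$ and $V$ be the cells that contain $\pi_{S_1}$ and $\pi_{S_2}$. Then
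$$H(Y_1|U)\le H(Y_1|S_1,F)+\epsilon,\qquad H(Y_2|V)\le H(Y_2|S_2,F)+\epsilon.$$

Apply Lemma 2 with $(S,T)=(S_1,S_2)$, and pass to a weak limit of $(X,U,V,\Omega,\pi_\Gamma)$. Since $V$ is a function of $(S_2,F)$,
$$\mathsf E[1\{U=u,V=v\}\varphi(\Omega)]=\mathsf E[\Omega(u)1\{V=v\}\varphi(\Omega)]$$
for every continuous $\varphi$. This identity survives the limit, so $U\to\Omega\to V$ is a Markov chain under the limit law. The single-letter bounds below refer to that law.

Using a constant in place of $\Gamma$ in (6) gives
$$R_1\le I(U;Y_1)+\epsilon,\qquad R_2\le I(V;Y_2)+\epsilon.$$
For the sum rate, the independence of $M_1$ and $M_2$ and part (a) give
$$
\begin{aligned}
I(M;\Gamma)&\le I(M;\Gamma|M_1)+I(M;\Gamma|M_2)\\
&\le I(M;S_1|M_1)+I(M;S_2|M_2)+o(n).
\end{aligned}
$$
Add (6) for $k=1$, with this $\Gamma$, to (6) for $k=2$, with a constant. The terms involving $M$ total at most $o(1)$. By (5),
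$$
\begin{aligned}
R_1+R_2&\le H(Y_1|\Omega)-H(Y_1|U)+I(V;Y_2)+2\epsilon\\
&\le I(U;Y_1|\Omega)+I(\Omega,V;Y_2)+2\epsilon.
\end{aligned}
$$
Using $\Gamma$ for $k=2$ instead gives the other sum bound.

Thus (2) holds within $2\epsilon$ with $W=\Omega$. By Carathéodory's theorem, finitely many values of $\Omega$ suffice to preserve $p(x)$ and the conditional entropies in (2). Letting $\epsilon\to0$ proves the first claim.

We now construct the channel for the second claim. Let $r$ be large. There is a bipartite graph with $2^{r^2}$ vertices on each side and at least $2^{2r^2-2r-1}$ edges such that, for all $s\le2^r$, any $s$ left and $s$ right vertices span at most $3rs$ edges. Indeed, include each edge independently with probability $2^{-2r}$. The edge count is large enough with high probability, and the condition for a given $s$ fails with probability at most
$$2^{2r^2s}\binom{s^2}{3rs}2^{-6r^2s}\le2^{-r^2s}.$$

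The channel input is an edge $(a,b)$. The outputs are
$$Y_1=(\theta_1,\theta_1(a)),\qquad Y_2=(\theta_2,\theta_2(b)),$$
where $\theta_1,\theta_2$ are uniformly random functions from the vertices to $\{0,1\}^r$, drawn afresh at each use.

*Marton's sum rate is at most $3r/2+O(\log r)$.* This sum rate is at most the maximum of
$$\tfrac12I(W;Y_1)+\tfrac12I(W;Y_2)+I(U;Y_1|W)+I(V;Y_2|W)-I(U;V|W)\tag{7}$$
over all $p(u,v,w,x)$ [13], [14].

For any pmf $p(a)$, the entropy $H(\theta_1(a)|\theta_1)$ is within one bit of $\mathsf E\min\{r,-\log p(a)\}$. For the upper bound, condition on whether $p(a)>2^{-r}$. For the lower bound, Jensen's inequality shows that the entropy is at least $-\mathsf E\log(p(a)+2^{-r})$.

Condition on $W=w$ and set
$$\alpha=\min\{r,-\log p(a)\},\qquad \alpha'=\min\{r,-\log p(a|U)\}.$$
Define $\beta,\beta'$ likewise from $(b,V)$. Then (7) is at most the average over $w$ of
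$$r+3+\mathsf E\big[\tfrac12(\alpha+\beta)-\alpha'-\beta'\big]-I(U;V).\tag{8}$$

Let $t=\lfloor\min\{\alpha,\beta\}\rfloor$. For an integer $j\le r$, a subprobability vector with entries at most $2^{-j}$ is dominated by a mixture of uniform pmfs on $2^j$ points. Applying the graph property to each value of $t$ gives
$$\sum_{\text{edges }(a,b)}p(a)p(b)2^{t}\le3r(r+1).$$
Put $i=\log\frac{p(U,V)}{p(U)p(V)}$ and $\Delta=t+\log p(a|U)+\log p(b|V)-i$. Bounding $p(a,b|u,v)$ by one on the edges shows that $\mathsf E2^\Delta\le3r(r+1)$. Jensen's inequality then gives $\mathsf E\Delta^+=O(\log r)$. In the same way, $\mathsf E2^{-i}\le1$ gives $\mathsf Ei^+\le I(U;V)+1$. Finally,
$$t-\alpha'-\beta'\le\Delta^++i^+,\qquad \tfrac12(\alpha+\beta)-t\le r/2+1.$$
Hence (8) is at most $3r/2+O(\log r)$.

*A memoryless ensemble achieves the sum rate $(2-o(1))r$ as $r\to\infty$.* Let $\lambda=r+r^{2/3}$. Form a new broadcast channel that repeats its input a Poisson($\lambda$) number of times and gives the receivers their best estimates $\hat a$ and $\hat b$. Any $r+1$ repetitions identify a vertex with probability at least $1-2^{-r}$. Therefore $H(a|\hat a)$ and $H(b|\hat b)$ are $o(r^2)$.

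On the new channel, Marton's theorem with a uniform edge, $U=a$, and $V=b$ achieves every sum rate below
$$H(a,b)-H(a|\hat a)-H(b|\hat b)=(2-o(1))r^2.$$
Take a reliable code $c^N(m)$ for it, with $N=\lfloor n/(\lambda+1)\rfloor$. Let a column be $F(m)=c_J(m)$, where $J$ is uniform on $[1:N]$. All distances are multiples of $1/N$, so there are at most $n$ of them.

We may reveal the indices $J$, since the likelihoods depend on them only through the columns. Let the receivers keep only the first Poisson($\lambda N$) outputs. This number is at most $n$ with probability tending to one, and these outputs simulate $N$ independent uses of the new channel. The resulting sum rate is $(2-o(1))r$, which proves the second claim. ∎

## IV. The Interference Channel

Consider a channel $p(y_1,y_2|x_1,x_2)$. Put $X=(X_1,X_2)$, and require the columns to have the form
$$F(m_1,m_2)=\big(F^{(1)}(m_1),F^{(2)}(m_2)\big).$$
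The two components may be dependent, as they are for linear codes with a common generator matrix. Bounded spectrum refers to the joint column $F$.

The Han–Kobayashi region has the following description [7], [13, Sec. 6.5]. It is the closure of the set of rate pairs for which there are $\rho_k\in[0,R_k]$ and a pmf $p(q)p(u_1,x_1|q)p(u_2,x_2|q)$ satisfying
$$
\begin{aligned}
R_1-\rho_1&\le I(X_1;Y_1|U_1,U_2,Q),\\
R_1&\le I(X_1;Y_1|U_2,Q),\\
R_1-\rho_1+\rho_2&\le I(X_1,U_2;Y_1|U_1,Q),\\
R_1+\rho_2&\le I(X_1,U_2;Y_1|Q),
\end{aligned}\tag{9}
$$
and the same four inequalities with the indices exchanged.

**Theorem 2.** For every two-user discrete memoryless interference channel, the closure of the set of rate pairs achieved by memoryless ensembles with bounded spectrum is the Han–Kobayashi region.

*Proof.* The standard ensemble that achieves (9) has the form (1), so only the converse needs proof. Inequality (6) still holds.

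Apply Lemma 2 with $S=M_2$, $T=S_1$, and $U=X_2$, and call the resulting common part $\Gamma_2$. Since $(S_1,F)$ determines $X_1$, we have $\mathsf P\{X_2=\cdot|X_1,\Omega\}=\Omega$, both before and after a weak limit. The value of $H(Y_1|X_1,\Omega)$ under the limit law is therefore $\lim H(Y_1|S_1,P,F)$. Applying (5) to the concave function $H(Y_1|X_1)$ of the input pmf gives
$$H(Y_1|X_1,\Gamma_2,F)\le H(Y_1|S_1,F)+o(1).$$

Define $\Gamma_1$ symmetrically, and take $\Gamma_1\to M\to\Gamma_2$. Let $\rho_k=\lim I(M;\Gamma_k)/n$. By part (a), $\rho_k=\lim I(M_k;\Gamma_k)/n\in[0,R_k]$, and
$$I(M;S_1|M_1)\ge I(M;\Gamma_2|M_1)-o(n)\ge n\rho_2-o(n).$$
Let $U_k$ be the cell containing $\pi_{\Gamma_k}$ in a sufficiently fine convex partition of the simplex. Then (6) gives, for every $\Gamma$,
$$R_1+\rho_2\le \tfrac1nI(M;\Gamma)+H(Y_1|\Gamma,F)-H(Y_1|X_1,U_2)+\epsilon+o(1).\tag{10}$$

It remains to make the two users independent, which we do by wringing [15]. Put $A_k=(M_k,\Gamma_k)$. Part (a) gives
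$$\sigma_n:=I(A_1;A_2)=I(M_2;\Gamma_1|M_1)+I(M_1;\Gamma_2|M_2)=o(n).$$
Let $Q_\ell$ consist of $\ell$ fresh columns and the values of $(X_1,U_1,X_2,U_2)$ on them. Since $(X_k,U_k)$ is a function of $(A_k,F)$,
$$I(X_1,U_1;X_2,U_2|Q_\ell,F)\le I(A_1;A_2|Q_\ell)-I(A_1;A_2|Q_{\ell+1}).$$
The left side is thus $o(1)$ for some $\ell\le\sqrt{n\sigma_n}=o(n)$. Set $Q=(Q_\ell,F)$.

In (10), choose $\Gamma$ to be $(Q_\ell,\Gamma_1,\Gamma_2)$, $(Q_\ell,\Gamma_2)$, $(Q_\ell,\Gamma_1)$, and $Q_\ell$ in turn. Each $\Gamma_k$ contributes at most $n\rho_k+o(n)$ to $I(M;\Gamma)$, and $Q_\ell$ contributes $o(n)$. Since conditioning reduces entropy, we obtain the four inequalities in (9) within $\epsilon+o(1)$. Receiver 2 is symmetric.

Replace $p(u_1,x_1,u_2,x_2|q)$ by the product of its two marginals. By Pinsker's inequality and uniform continuity, each bound changes by $o(1)$. Now reduce each $\rho_k$ and each $R_k-\rho_k$ by $2\epsilon$, stopping at zero. For large $n$, all eight inequalities then hold exactly. Let $\epsilon\to0$. ∎

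## V. Discussion

For two receivers, neither message precoding, nor more layers in fixed number, nor linear structure over a fixed field improves on the classical superposition regions, as long as the codebook has i.i.d. columns.

The theorems concern a class of ensembles and do not determine capacity. Marton's encoder selects codewords after seeing whole sequences, so its columns are not i.i.d. Capacity is known to exceed the Han–Kobayashi region on some channels [16]. Huang, Liu, and Liu [17] showed by a computer-assisted example that it can also exceed Marton's region. The example in Theorem 1 shows that the latter can happen with i.i.d. columns, as in the random fountain codes of [18].

That example has linearly many distances. We do not know how fast the number of distances may grow before the first claim of Theorem 1 fails.

## Appendix: Proofs of Lemmas 1 and 2

The pinning device below is from [19], [20]. Extracting common information by means of conditionally independent copies goes back to [21]. Lemma 2 was also suggested by the conditional independence theorem of Jahel and Tsankov [22] for measures invariant under large symmetry groups. No invariance is assumed here.

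### A. Cloud Centers

Identify a message $m$ with the unit vector $\xi(m):f\mapsto e_{f(m)}$ in the Hilbert space $L^2(\mu_n;\mathbb R^{\mathcal X})$. Then
$$\langle\xi(m),\xi(m')\rangle=1-d_n(m,m').$$
Write $\xi=\xi(M)$. Viewed as a function of the column, $\pi_S$ equals $\mathsf E[\xi|S]$.

A random vector $\zeta$ is *pure given $S$* if $\mathsf E\|\mathrm{Cov}(\zeta|S)\|\to0$, where the norm is the operator norm.

*Pinning.* Let $\nu=\lceil\sqrt n\rceil$, and let $\ell$ be uniform on $[0:\nu-1]$. A *pin* $\Pi$ consists of $\ell$, together with $\ell$ fresh columns and their values at $M$. For every previously defined side information $S$,
$$I(M;\Pi|S)\le\nu\log|\mathcal X|,\qquad \mathsf E\|\mathrm{Cov}(\xi|S,\Pi)\|=O(\nu^{-1/2}),\tag{11}$$
uniformly in $S$.

The first bound is immediate. For the second, let $F'$ be another fresh column and $X'=F'(M)$. Averaging over $\ell$ gives a telescoping sum of conditional entropies of $X$, so
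$$I(X;X'|S,\Pi,F,F')\le\nu^{-1}\log|\mathcal X|.$$
By Pinsker's inequality, the expected squared Hilbert–Schmidt norm of the covariance is $O(1/\nu)$. This proves (11).

*Centers.* Call a vector a *center* if it is the mean of $\xi(m)$ under some distribution on $\mathcal M$ whose covariance has norm at most $\nu^{-1/4}$. By (11), $\pi_{S,\Pi}$ is a center with probability $1-o(1)$.

There is a constant $\gamma>0$ such that
$$\text{any two centers are at distance }o(1)\text{ or at least }\gamma,\tag{12}$$
with a uniform $o(1)$. Indeed, let $\xi',\xi''$ be independent samples from distributions that define centers $z',z''$. Then
$$\langle\xi',\xi''\rangle-\langle z',z''\rangle=\langle\xi'-z',\xi''\rangle+\langle z',\xi''-z''\rangle$$
has second moment at most $2\nu^{-1/4}$. By (3), $\langle z',z''\rangle$ is within $o(1)$ of a fixed finite set. This includes the case $z'=z''$. Hence $\|z'-z''\|^2$ is also within $o(1)$ of a fixed finite set, which gives (12).

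For large $n$, the centers therefore split into *classes* of diameter $o(1)$ at mutual distance at least $\gamma$.

### B. Proof of Lemma 1

Take $k=1$ and drop the receiver subscript from $Y$. Let $O_t=(M_1,\Pi,F^t,Y^t)$. The vectors $\pi_{O_t}$ form a martingale in the unit ball, so some $t\in(n-\nu,n]$ satisfies
$$\mathsf E\|\pi_{O_t}-\pi_{O_{t-1}}\|^2\le1/\nu.$$
Let $\kappa$ be the class of $\pi_{O_t}$, or a dummy symbol if this vector is not a center. Define $\kappa^-$ in the same way from $O_{t-1}$. By (11) and (12), $\mathsf P\{\kappa\ne\kappa^-\}\to0$.

Set $S_1=(M_1,\kappa)$ and $G=(M_1,\Pi,F^t)$. Since $\kappa$ is a function of $(G,Y^t)$,
$$H(Y^n|M_1,\mathcal C)\ge H(Y^t|G)=H(\kappa|G)+H(Y^t|G,\kappa).\tag{13}$$
The columns $F^t$ are independent of $M$, so (11) gives
$$H(\kappa|G)\ge I(M;\kappa|G)\ge I(M;S_1|M_1)-o(n).$$

The class $\kappa$ is unchanged by permutations of the pairs $(F_i,Y_i)$, $i\le t$. Conditioning each $Y_i$ on all the others therefore gives
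$$H(Y^t|G,\kappa)\ge tH(Y_t|O_{t-1},F_t,\kappa).$$
Let $E=1\{\kappa\ne\kappa^-\}$. When $E=0$, the class $\kappa$ is determined by $O_{t-1}$. Hence
$$I(Y_t;\kappa|O_{t-1},F_t)\le H(E)+\mathsf P\{E=1\}\log|\mathcal Y|=o(1).$$
The last term of (13) is thus at least $nH(Y|O_{t-1},F)-o(n)$.

Finally, $\pi_{O_t}$ is within $o(1)$ of a function of $\kappa$ with probability $1-o(1)$, and $\pi_{S_1}=\mathsf E[\pi_{O_t}|S_1]$. So $\pi_{S_1}$, $\pi_{O_t}$, and $\pi_{O_{t-1}}$ differ by $o(1)$ in mean square. Uniform continuity of the output entropy gives $H(Y|O_{t-1},F)=H(Y|S_1,F)+o(1)$. ∎

### C. Proof of Lemma 2

Fix an integer $k$ and $\epsilon>0$. We prove (a) with the bound $\epsilon n+o(n)$, and (b) with the bound $2\epsilon+o(1)$ for all monomials of degree at most $k$. A diagonal choice of $(k,\epsilon)$ and the Weierstrass theorem then give the lemma.

*Constants.* Choose integers
$$J\ge\frac1{\epsilon\gamma^2},\qquad s\ge \frac{Jk(R_1+R_2+1)}{\epsilon},\qquad r_*=2^s.$$
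Choose positive integers $d_1,\dots,d_k$ successively so that the polynomials $p_i(\lambda)=1-(1-\lambda^{r_*})^{d_i}$ satisfy
$$\max_{0\le\lambda\le1}\sqrt\lambda\,|1-p_i(\lambda)|\le\frac\epsilon k\,2^{-(d_1+\dots+d_{i-1})}.\tag{14}$$
Let $N=2r_*\max_id_i$. None of these constants depends on $n$.

*Step 1: Choice of $P$.* For a function $P$ of $(S,T)$, put $A=(S,P)$ and $B=(T,P)$. Write $U=u(S,F)$, and let $g_0$ be the unit vector $f\mapsto e_{u(S,f)}$ in $L^2(\mu_n;\mathbb R^{\mathcal U})$. Define alternately
$$g_1=\mathsf E[g_0|B],\quad g_2=\mathsf E[g_1|A],\quad g_3=\mathsf E[g_2|B],\quad\dots$$
We claim that $P$ can be chosen with $H(P)=o(n)$ so that, for all $j\le N$,
$$g_j\text{ is pure given }B\text{ for even }j,\text{ and given }A\text{ for odd }j.\tag{15}$$

We use two facts about a random vector $\zeta$ in the unit ball and a random variable $D$.

1. For each $\eta>0$, some function $P'$ of $(\zeta,D)$ satisfies $\mathsf E\|\mathrm{Cov}(\zeta|D,P')\|\le\eta$, and its number of values is bounded in terms of $\eta$ alone. To construct it, as long as the bound fails, reveal the component of $\zeta$ along a top eigenvector of the current conditional covariance, rounded to a multiple of $\sqrt\eta$. Each step lowers the expected trace, initially at most one, by at least $3\eta/4$.

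2. If $P'$ has at most $q$ values, then both $\mathsf E\|\mathrm{Cov}(\zeta|D,P')\|$ and $\mathsf E\|\mathsf E[\zeta|D,P']-\mathsf E[\zeta|D]\|^2$ are at most $q\,\mathsf E\|\mathrm{Cov}(\zeta|D)\|$. This follows from the law of total covariance, because the covariance of the conditional means has rank at most $q$.

Suppose that (15) holds for all $j<j_0$, with expected norms at most $\eta_n\to0$. Choose $q_n\to\infty$ with $q_n\le n$ and $q_n\eta_n\to0$. By the first fact, some $P'$ with at most $q_n$ values makes $g_{j_0}$ pure. Replace $P$ by $(P,P')$.

By the second fact, the old vectors $g_j$, $j<j_0$, remain pure, and their conditional means change by $o(1)$. Conditional expectation is a contraction, so the new vectors $g_j$, $j\le j_0$, differ from the old ones by $o(1)$ in mean square. Such a change preserves purity. Induction gives (15), with $H(P)\le(N+1)\log n$.

*Step 2: A random walk.* Start at $B_0=B$. Using fresh randomness, draw $A_1$ from $p_{A|B}(\cdot|B_0)$, then $B_1$ from $p_{B|A}(\cdot|A_1)$, and so on. The chain $(B_r)$ is stationary and reversible. Its transition operator is $\mathsf K=\mathsf R\mathsf R^*$, where $\mathsf R:L^2(A)\to L^2(B)$ is conditional expectation. In particular, the spectrum of $\mathsf K$ lies in $[0,1]$.

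Write $g_1=\omega(B)$, so that $\Omega$ is $\omega(B)$ evaluated at $F$. For $2r\le N$,
$$\omega(B_r)\text{ is pure given }B_0.\tag{16}$$
Indeed, revealing the walk one state at a time gives the martingale
$$g_{2r+1}(B_0),\ g_{2r}(A_1),\ \dots,\ g_1(B_r).$$
The covariances of its $2r$ increments add, and each has expected norm $o(1)$ by (15).

*Step 3: Choice of $\Gamma$ and proof of (a).* The sequence $\iota_r=I(B_0;B_r)$ is nonincreasing. For large $n$,
$$\iota_1\le I(A;B)\le H(M)+2H(P)\le n(R_1+R_2+1).$$
Hence some $r\in\{1,2,4,\dots,2^{s-1}\}$ satisfies $Jk(\iota_r-\iota_{2r})\le\epsilon n$.

Run $Jk$ conditionally independent walks from $B$, in $J$ groups of $k$. Let $D_j$ list the time-$r$ states of the first $j$ groups, and let $\Pi$ be a fresh pin. By the martingale property, some $j\in[0:J-1]$ is such that $\Gamma=(D_j,\Pi)$ and $\Gamma'=(D_{j+1},\Pi)$ satisfy
$$\mathsf E\|\pi_{\Gamma'}-\pi_\Gamma\|^2\le1/J.\tag{17}$$

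Since $D_j$ is generated from $B$, we have $I(M;\Gamma|T)=o(n)$ and
$$I(M;\Gamma|S)\le I(B;D_j|A)+o(n)=I(B;D_j)-I(A;D_j)+o(n).$$
The difference is zero if $j=0$. Otherwise, the first walk contributes $\iota_r$ to $I(B;D_j)$. By reversibility, any two endpoints have mutual information $\iota_{2r}$, so each further walk contributes at most $\iota_r-\iota_{2r}$. Data processing also gives $I(A;D_j)\ge\iota_{r+1}\ge\iota_{2r}$. The difference is therefore at most $Jk(\iota_r-\iota_{2r})\le\epsilon n$, which proves (a).

*Step 4: Proof of (b).* Fix $x$ and a monomial $\prod_{i=1}^k\Omega(u_i)$. Lower degrees are handled by omitting factors. Let $\omega_i$ be component $u_i$ of $\omega$. For functions $\psi_1,\dots,\psi_k$ of the column, define
$$\Lambda(\psi_1,\dots,\psi_k)=\Big\langle\xi-\pi_\Gamma,\ e_x\prod_i\psi_i\Big\rangle .$$
The quantity in (b) is $\mathsf E\Lambda(\omega_1(B),\dots,\omega_k(B))$.

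Let $\mathcal G$ be the event $\|\pi_{\Gamma'}-\pi_\Gamma\|<\gamma$. By (17), $\mathsf P(\mathcal G^c)\le\epsilon$. By (11) and (12),
$$\mathsf E\big[\|\pi_{\Gamma'}-\pi_\Gamma\|\,1_{\mathcal G}\big]\to0.\tag{18}$$
It is important that this error tends to zero, because it will be multiplied by large constants.

Let $B^1,\dots,B^k$ be the walks of group $j+1$. For fixed $r_1,\dots,r_k\in[r_*:N/2]$, put
$$Z=\Lambda\big(\omega_1(B^1_{r_1}),\dots,\omega_k(B^k_{r_k})\big).$$
We evaluate $Z$ in two ways.

First, $Z=\langle\xi-\pi_\Gamma,\psi\rangle$ for a vector $\psi$ of norm at most one. Since every $r_i\ge r$, the Markov property makes $\psi$ independent of $M$ given $\Gamma'$. The vector $\xi$ is pure given $\Gamma'$, so $\langle\xi-\pi_{\Gamma'},\psi\rangle\to0$ in mean square. With (18), this gives $\mathsf E[|Z|1_{\mathcal G}]\to0$.

Second, given $(M,B,\Gamma)$, the $k$ walks are independent, and their laws depend only on $B$. The variable $Z$ is linear in each $\omega(B^i_{r_i})$, with a coefficient vector of norm at most one. By (16) and the Efron–Stein inequality, its expected conditional variance tends to zero. Its conditional mean is $\Lambda(\mathsf K^{r_1}\omega_1(B),\dots,\mathsf K^{r_k}\omega_k(B))$.

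This conditional mean therefore also tends to zero in $L^1$ on $\mathcal G$. Each $p_i$ contains only powers between $r_*$ and $N/2$, so multilinearity gives
$$\mathsf E\Big[\big|\Lambda\big(p_1(\mathsf K)\omega_1(B),\dots,p_k(\mathsf K)\omega_k(B)\big)\big|\,1_{\mathcal G}\Big]\to0.\tag{19}$$

It remains to remove the polynomials. We have $\omega=\mathsf Rg_0$ and $\mathsf K=\mathsf R\mathsf R^*$. The $L^2$ norm of $\omega_i-p_i(\mathsf K)\omega_i$, taken over $(B,F)$, is thus at most
$$\|(1-p_i(\mathsf K))\mathsf R\|\le\max_{0\le\lambda\le1}\sqrt\lambda\,|1-p_i(\lambda)|.$$
Also, $|\omega_i|\le1$ and $|p_i(\mathsf K)\omega_i|\le2^{d_i}$ pointwise. Replace $\omega_i$ by $p_i(\mathsf K)\omega_i$ for $i=1,\dots,k$, in that order. By (14), each replacement changes $\Lambda$ by at most $\epsilon/k$ in $L^1$. Together with (19), this gives
$$\mathsf E\big|\Lambda(\omega_1(B),\dots,\omega_k(B))\big|\le\mathsf P(\mathcal G^c)+\epsilon+o(1)\le2\epsilon+o(1).\qquad∎$$

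## References

[1] T. M. Cover, "Broadcast channels," *IEEE Trans. Inf. Theory*, vol. 18, 1972.

[2] P. P. Bergmans, "Random coding theorem for broadcast channels with degraded components," *IEEE Trans. Inf. Theory*, vol. 19, 1973.

[3] T. M. Cover, "An achievable rate region for the broadcast channel," *IEEE Trans. Inf. Theory*, vol. 21, 1975.

[4] E. C. van der Meulen, "Random coding theorems for the general discrete memoryless broadcast channel," *IEEE Trans. Inf. Theory*, vol. 21, 1975.

[5] B. E. Hajek and M. B. Pursley, "Evaluation of an achievable rate region for the broadcast channel," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

[6] T. S. Han and K. Kobayashi, "A new achievable rate region for the interference channel," *IEEE Trans. Inf. Theory*, vol. 27, 1981.

[7] H.-F. Chong, M. Motani, H. K. Garg, and H. El Gamal, "On the Han–Kobayashi region for the interference channel," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

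[8] L. Wang, E. Şaşoğlu, B. Bandemer, and Y.-H. Kim, "A comparison of superposition coding schemes," arXiv:1302.1258, 2013.

[9] A. Padakandla and S. S. Pradhan, "Coset codes for communicating over non-additive channels," arXiv:1502.04367, 2015.

[10] B. Bandemer, A. El Gamal, and Y.-H. Kim, "Optimal achievable rates for interference networks with random codes," arXiv:1210.4596, 2012.

[11] C. Nair, H. Kim, and A. El Gamal, "On the optimality of randomized time division and superposition coding for the broadcast channel," in *Proc. IEEE Inf. Theory Workshop*, 2016.

[12] P. Sen, S. H. Lim, and Y.-H. Kim, "On the optimal achievable rates for linear computation with random homologous codes," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[13] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.

[14] K. Marton, "A coding theorem for the discrete memoryless broadcast channel," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

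[15] R. Ahlswede, "An elementary proof of the strong converse theorem for the multiple-access channel," *J. Combin. Inform. System Sci.*, vol. 7, 1982.

[16] C. Nair, L. Xia, and M. Yazdanpanah, "Sub-optimality of Han–Kobayashi achievable region for interference channels," in *Proc. IEEE Int. Symp. Inf. Theory*, 2015.

[17] M. Huang, Y. Liu, and Y. Liu, "Sub-optimality of Marton's inner bound for the two-receiver broadcast channel," arXiv:2608.19869, 2026.

[18] S. Shamai, İ. E. Telatar, and S. Verdú, "Fountain capacity," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[19] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, vol. 19, 2008.

[20] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," in *Proc. ACM–SIAM Symp. Discrete Algorithms*, 2012.

[21] K. Makarychev, Y. Makarychev, A. Romashchenko, and N. Vereshchagin, "A new class of non-Shannon-type inequalities for entropies," *Commun. Inf. Syst.*, vol. 2, 2002.

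[22] C. Jahel and T. Tsankov, "Invariant measures on products and on the space of linear orders," *J. Éc. polytech. Math.*, vol. 9, 2022.
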